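# Mixtures of log-concave densities: a short proof of a corrected existence and consistency theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Wu & Yao (2016) state that a constrained maximum likelihood estimator for mixtures of $K$ log-concave densities exists and is consistent. Their theorems are false as printed. We give counterexamples and prove corrected theorems by one short compactness argument. Components are taken upper semicontinuous, and the constraint is kept for $K\le2$ and tightened for $K\ge3$. Among distributions with a finite first moment, the maximal log-likelihood is finite and continuous in Mallows distance exactly where an explicit condition on hyperplanes holds. A second such condition gives existence of a maximizer, and consistency when that maximizer is unique almost everywhere. Both conditions hold for every distribution with a density.

*Keywords:* Consistency, Log-concave density, Mallows distance, Mixture model.

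## 1. Introduction

A finite mixture of log-concave densities has the form

$$f(x)=\sum_{j=1}^K\lambda_j\exp\{\phi_j(x)\},\qquad x\in\mathbb R^d,\tag{1.1}$$

where the weights $\lambda_j$ are positive with sum one and each $\phi_j$ is a concave log-density. Chang & Walther (2007) and Cule *et al.* (2010) used this model for clustering. For $K=1$, the theory of the log-concave maximum likelihood estimator (LCMLE) was developed by Cule & Samworth (2010) and Dümbgen *et al.* (2011) (DSS 2011 below). Barber & Samworth (2021) made its continuity quantitative.

For $K\ge2$ the likelihood is unbounded. Call $M_j=\max\phi_j$ the *height* of component $j$, and let $M_{(1)}$ and $M_{(K)}$ be the smallest and largest heights. In the spirit of Hathaway (1985), Hu, Wu & Yao (2016) (HWY below) fix $\eta\in(0,1]$ and bound the ratio of these two heights. With the denominator cleared, their constraint is

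$$|M_{(1)}|\ge\eta\,|M_{(K)}|.\tag{1.2}$$

Their Theorem 1 asserts that a constrained maximizer exists for every distribution that has a finite first moment and is not carried by a hyperplane. Their Theorem 2 asserts that the maximum and the maximizer are continuous in Mallows distance.

**Neither theorem is true as printed, so we prove corrected versions.** For $K\ge2$, too much mass on a few hyperplanes makes the constrained likelihood unbounded. For $K\ge3$ it is unbounded for every data set, because one very flat component satisfies (1.2) and leaves the others free. We therefore impose the bound on every component:

$$|M_j|\ge\eta\,M_{(K)}\qquad(j=1,\dots,K).\tag{1.3}$$

If $M_{(K)}\le0$, both constraints hold. If $M_{(K)}>0$, then (1.2) is (1.3) for the lowest component. So the two are equivalent when $K\le2$, and also whenever the heights have a common sign.

The argument of HWY is the only earlier one we know for this estimator. It imports five lemmas and adds a sixth. Ours has three lemmas, all proved here, and obtains existence and consistency together. The main simplification is to use one selection lemma twice. Applied to $\phi_j/M_{(K)}$, it bounds the heights. Applied to $\phi_j$, it produces the limit. Because limits may be degenerate, we need no volume estimate for level sets, no uniform bound on the mass of small convex sets, and no depth function.

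Several ingredients are borrowed. Lemma 1 is a variant of Lemma 4.2 of DSS 2011, with an envelope argument like that of Cule & Samworth (2010). Its construction is the usual one for hypo-convergence (Rockafellar & Wets, 1998, Chapter 7), which Royset & Wets (2020) applied to constrained M-estimators. The Lipschitz majorants and the Skorokhod–Fatou step come from DSS 2011 and also appear in HWY. We write the majorants as Barber & Samworth (2021) do. Discarding lost components and renormalizing is familiar from parametric mixtures; see Coretto & Hennig (2023).

Section 2 defines the estimator and Section 3 states the theorems. Section 4 gives the counterexamples behind the corrections, and Section 5 concludes. The lemmas and proofs are in the appendices.

## 2. Log-concave maximum likelihood estimator

Let $\mathcal G$ be the set of upper semicontinuous concave functions $\phi:\mathbb R^d\to[-\infty,\infty)$ with $\int e^\phi dx=1$ and $\phi(x)\to-\infty$ as $\|x\|\to\infty$. Write $M(\phi)=\max\phi$ and $\operatorname{dom}\phi=\{\phi>-\infty\}$.

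Call a finite list of real numbers $(m_j)$ *admissible* if $|m_j|\ge\eta m_i$ for all $i,j$. This is condition (1.3). It is preserved under finite limits and under deleting or repeating entries. Let $\mathcal F^*_\eta$ be the set of mixtures (1.1) with $\phi_j\in\mathcal G$ and admissible heights. By repeating a component, we see that $\mathcal F^*_\eta$ also contains all such mixtures with fewer than $K$ components.

For a distribution $Q$, define

$$\ell(f,Q)=\int\log f\,dQ,\qquad L(Q)=\sup_{f\in\mathcal F^*_\eta}\ell(f,Q),$$

and let $\mathcal M(Q)$ be the set of maximizers. An LCMLE is a member of $\mathcal M(Q_n)$, where $Q_n$ is the empirical distribution.

We impose $\int e^{\phi_j}dx=1$ directly, whereas HWY use Lagrange multipliers. We also follow DSS 2011 in asking for upper semicontinuity, whereas HWY ask for continuity. The proof of Lemma 3 shows that $L(Q)$ is the same under both conventions. With continuous components, however, it is not attained even for a uniform distribution on an interval.

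Two kinds of members of $\mathcal G$ will be useful. The first is $\phi^\circ(x)=c_d-\|x\|$, where $c_d$ normalizes. It shows that $L(Q)>-\infty$ when $Q$ has a finite first moment.

For the second, take an affine hyperplane $H$ (a point if $d=1$), $m\in\mathbb R$ and $\epsilon>0$. Let $\Pi$ be the orthogonal projection onto the linear subspace parallel to $H$, and put

$$\sigma_{H,m,\epsilon}(x)=m-\epsilon\|\Pi x\|-k\operatorname{dist}(x,H).$$

The integral of its exponential is proportional to $1/k$, so we can choose $k>0$ to get

$$\sigma_{H,m,\epsilon}\in\mathcal G,\qquad M(\sigma_{H,m,\epsilon})=m,\qquad \sigma_{H,m,\epsilon}(x)\ge m-\epsilon\|x\|\ \text{ on }H.\tag{2.1}$$

## 3. Theoretical Properties

The Mallows distance $D_1(Q,Q')$ is the infimum of $E\|X-X'\|$ over couplings of $X\sim Q$ and $X'\sim Q'$. Convergence in $D_1$ is equivalent to weak convergence together with convergence of $\int\|x\|dQ_n$ to the first moment of the limit (Bickel & Freedman, 1981). The assumptions of HWY amount to the following.

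**(A1)** $\int\|x\|\,dQ<\infty$.

**(A2)** $Q(H)<1$ for every hyperplane $H$.

We keep (A1) for all distributions below and replace (A2) by two conditions.

**(C1)** For all hyperplanes $H_1,\dots,H_K$,
$$Q(H_1\cup\dots\cup H_K)<1\quad\text{and}\quad Q(H_1\cup\dots\cup H_{K-1})<\frac{\eta}{1+\eta}.$$

**(C2)** If $K\ge2$, the restriction of $Q$ to each hyperplane has bounded (possibly empty) support.

For $K=1$ they reduce to (A2). Both hold whenever $Q$ has a density, as the true distribution does in the model of HWY. Condition (C2) also holds if $d=1$ or if $Q$ has bounded support.

**Theorem 1.** *If $Q$ satisfies (A1) and (C1), then $L(Q)$ is real. If $Q$ also satisfies (C2), then $\mathcal M(Q)$ is not empty.*

**Theorem 2.** *Let $Q_0$ satisfy (A1) and (C1), and let $D_1(Q_n,Q_0)\to0$. Then*

$$\lim_{n\to\infty}L(Q_n)=L(Q_0).$$

*Suppose further that $Q_0$ satisfies (C2) and that the members of $\mathcal M(Q_0)$ agree Lebesgue almost everywhere. Let $f_0$ be one of them. If $f_n\in\mathcal F_\eta^*$ and $L(Q_n)-\ell(f_n,Q_n)\to0$, then*

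$$\lim_{n\to\infty,\,x\to y}f_n(x)=f_0(y)\quad\text{if every member of }\mathcal M(Q_0)\text{ is continuous at }y,\tag{3.1}$$

$$\limsup_{n\to\infty,\,x\to y}f_n(x)\le\sup_{f\in\mathcal M(Q_0)}f(y)\quad\text{for all }y\in\mathbb R^d,\tag{3.2}$$

$$\lim_{n\to\infty}\int|f_n(x)-f_0(x)|\,dx=0.\tag{3.3}$$

Uniqueness is implicit in the notation $f_0=f(\cdot|Q_0)$ of HWY. Uniqueness almost everywhere is also necessary for (3.3), as the constant sequence $Q_n=Q_0$ shows. When $\mathcal M(Q_0)=\{f_0\}$, statements (3.1)–(3.3) give their three conclusions, with the exceptional set used in their proof: the union of the boundaries of the component supports.

For a correctly specified model, no extra hypothesis is left to check.

**Corollary.** *Let $X_1,X_2,\dots$ be independent with density $f_0\in\mathcal F^*_\eta$. With probability one, an LCMLE $f_n$ over $\mathcal F_\eta^*$ exists for every $n>d\max\{K,(K-1)(1+1/\eta)\}$, and all conclusions of Theorem 2 hold.*

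## 4. Counterexamples

The proofs of the theorems do not depend on this section.

**Example 1: (C1) is necessary.** If $K$ hyperplanes $H_j$ carry $Q$, mix the components $\sigma_{H_j,T,1}$ with equal weights. By (2.1), the log-likelihood is at least $T-\int\|x\|dQ-\log K$, so $L(Q)=\infty$.

If $K-1$ hyperplanes carry mass $p>\eta/(1+\eta)$, replace the last component by $-\eta T-b\|x\|$. The normalizing value of $b$ is at most $1$ for large $T$. The log-likelihood is then at least

$$\{p-\eta(1-p)\}T-\int\|x\|dQ-\log K\longrightarrow\infty.$$

If $p=\eta/(1+\eta)$, mix $Q$ with a point mass of weight $1/n$ on $H_1$. This gives $Q_n\to Q$ in $D_1$ with $L(Q_n)=\infty$.

Together with Theorems 1 and 2, this shows that, under (A1), *$L$ is finite and $D_1$-continuous at $Q$ if and only if (C1) holds.* The mixtures above have continuous components and satisfy (1.2). So the uniform distribution on $\{0,1\}$, with $d=1$ and $K=2$, refutes Theorem 1 of HWY.

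**Example 2: (1.2) must be changed when $K\ge3$.** Let $Q$ have an atom $z$, and take a hyperplane $H\ni z$. With equal weights, mix $\sigma_{H,T,1}$, a component $-T-b\|x\|$, and $K-2$ copies of $\phi^\circ$. For $T>|c_d|$, (1.2) holds for every $\eta$. The log-likelihood is at least $Q(\{z\})T$ minus a constant.

Under (1.2), the supremum is therefore infinite for every empirical distribution. It is finite for a normal $Q_0$, by Gibbs' inequality. Sampling from this $Q_0$ refutes the first assertion of Theorem 2 of HWY.

**Example 3: pointwise limits involve all maximizers.** Let $d=1$ and $K=2$. Let $Q_0$ have the standard normal density $\gamma$, and put $G(t)=1/(1+e^{-t})$. For either choice of sign, define densities

$$g_n(x)=a_n\gamma(x)G(n^2x\pm n),\qquad f_n(x)=\tfrac12\{g_n(x)+g_n(-x)\},$$

where the normalizing constants $a_n$ tend to $2$. The two components are smooth, log-concave and of equal height. Thus $f_n\in\mathcal M(Q_n)$ for the distribution $Q_n$ with density $f_n$.

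Since $f_n\le a_n\gamma$ and $f_n\to\gamma$ off the origin, $D_1(Q_n,Q_0)\to0$. But $f_n(0)$ tends to $2\gamma(0)$ or to $0$, according to the sign. Both pointwise assertions of HWY therefore fail for $f_0=\gamma$. Theorem 2 allows for this: the mixture of two half-normal densities lies in $\mathcal M(Q_0)$ and equals $2\gamma(0)$ at the origin.

**Example 4: (C2) cannot be dropped from Theorem 1.** Let $d=K=2$. Let $P$ be uniform on points $z_1,\dots,z_N$ with second coordinates at least $1$ and no three collinear, where $2/N<\eta/(1+\eta)$. Then $P$ satisfies (C1). Take $\delta$ from Lemma 2 for $P$, and choose $0<p<\eta/(1+\eta)$ with $p<(1-p)\delta$.

On the horizontal axis $H$, let $\nu$ be the distribution with $\nu\{x_1>r\}=(R/r)^2$ for $r\ge R$. Then $Q=(1-p)P+p\nu$ satisfies (A1) and (C1). We show that $\mathcal M(Q)$ is empty for large $R$. The positive constants $c,c',C$ below do not depend on $R$.

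Letting $\epsilon\to0$ in (2.1) gives

$$\ell\big(\lambda_1e^{\phi_1}+\lambda_2e^{m}1_H,\,Q\big)\le L(Q)\quad\text{whenever }(M(\phi_1),m)\text{ is admissible}.\tag{4.1}$$

Taking $\phi_1=\phi^\circ$, $m=c_d$ and equal weights shows $L(Q)\ge-C$.

Suppose that $f\in\mathcal M(Q)$ has largest height $T$. If $T\ge1/\delta$, Lemma 2 gives $-C\le\{p-(1-p)\delta\}T$. So $f$ is bounded above independently of $R$. Since $\ell(f,Q)\ge-C$, there is $c$ with $f(z_i)\ge c$ for all $i$ and $\nu\{f\ge4c\}\ge1/2$. Hence one term, say $h=\lambda_2e^{\phi_2}$, has $\nu\{h\ge2c\}\ge1/4$.

Let $t$ be the length of the interval $I=H\cap\{h\ge c\}$. Then $R^2/(R+t)^2\le\nu(H\setminus I)\le3/4$. So $t\ge R/7$ and $\nu(H\setminus I)\ge R^2/(64t^2)$.

The trapezoid $\{(1-r)x+rz_i:x\in I,\ 0\le r\le1/2\}$ has area at least $3t/8$, and $h\ge\min\{c,\sqrt{c\,h(z_i)}\}$ on it. As $\int h\,dx\le1$, we get $h(z_i)\le C/t^2$ for large $R$.

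Now replace $h$ by $(\max h)1_H$. This does not decrease $f$ on $H$, and it increases $f$ by at least $c$ on $H\setminus I$. The log-likelihood gains at least $c'R^2/t^2$ on $H$ and loses at most $C/t^2$ at the points $z_i$. For large $R$ this contradicts (4.1).

## 5. Conclusion

The existence and consistency theorems of HWY need correction, and the corrected theorems follow from one compactness argument. When the true density lies in the constrained class, their estimator with $K\le2$ upper semicontinuous components exists for large samples and is strongly consistent in $L^1$. For $K\ge3$ the same holds with (1.3) in place of (1.2).

Condition (C1) is sharp for finiteness and continuity of $L$. Condition (C2) cannot be omitted from Theorem 1, although we do not claim that it is the weakest possible. We have not addressed identifiability of the components or uniqueness under misspecification.

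## Appendix A: Lemmas

We use three textbook facts about convexity. A convex set with empty interior lies in a hyperplane. The boundary of a convex set is Lebesgue null. A concave function is continuous on the interior of its domain. In particular, $e^\phi$ is continuous almost everywhere when $\phi$ is concave.

We also use two simple inequalities. First, suppose that $\phi\le\beta$ is concave, $\phi(z)$ is finite, and $\phi\le\phi(z)-1$ on the sphere $\|x-z\|=R$. Concavity along rays from $z$ gives

$$\phi(x)\le\beta+1-\|x-z\|/R\quad\text{for all }x.\tag{E}$$

Thus each $\phi\in\mathcal G$ satisfies $\phi(x)\le a-b\|x\|$ for some $a$ and some $b>0$.

Second, let $Q_n\to Q$ weakly. Let $h_n,h$ be measurable functions with a common upper bound, such that $\limsup h_n(x_n)\le h(x)$ whenever $x_n\to x$. Then

$$\limsup_{n\to\infty}\int h_n\,dQ_n\le\int h\,dQ.\tag{F}$$

Indeed, Skorokhod's theorem (Dudley, 2002, Section 11.7) provides $X_n\sim Q_n$ and $X\sim Q$ with $X_n\to X$ almost surely, and Fatou's lemma applies.

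**Lemma 1.** *Let $\phi_n:\mathbb R^d\to[-\infty,\beta]$ be concave, where $\beta<\infty$. There are a subsequence and an upper semicontinuous concave function $\phi\le\limsup_n\sup_x\phi_n(x)$, possibly identically $-\infty$, such that the following hold along the subsequence.*

*(i) If $x_n\to x$, then $\limsup\phi_n(x_n)\le\phi(x)$. If $e^\phi$ is continuous at $x$, then $\phi_n(x_n)\to\phi(x)$.*

*(ii) If all $\phi_n\in\mathcal G$ and $\operatorname{dom}\phi$ lies in no hyperplane, then $\phi\in\mathcal G$ and $M(\phi_n)\to M(\phi)$.*

**Proof.** By diagonalization, assume that $S(U)=\lim_n\sup_U\phi_n$ exists in $[-\infty,\beta]$ for every open ball $U$ with rational center and radius. Put $\phi(x)=\inf_{U\ni x}S(U)$. This function is upper semicontinuous, obeys the stated bound, and satisfies the first claim of (i).

Choosing near-maximizers of $\phi_n$ in balls that shrink slowly enough to $x$, we obtain a *recovery sequence*: $y_n\to x$ with $\phi_n(y_n)\to\phi(x)$. The first claim of (i), applied to convex combinations of two recovery sequences, shows that $\phi$ is concave.

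Let $e^\phi$ be continuous at $x$, and let $c<\phi(x)$ be real. Take a simplex with $x$ in its interior and $\phi>c$ at its vertices. Move each vertex along a recovery sequence. For large $n$ the moved simplex contains $x_n$ and has $\phi_n>c$ at its vertices, so $\phi_n(x_n)>c$. This proves (i).

For (ii), take an interior point $z$ of $\operatorname{dom}\phi$. By (i), $e^{\phi_n}\to e^\phi$ almost everywhere, so $\int e^\phi dx\le1$. The convex set $\{\phi\ge\phi(z)-1\}$ contains a ball and has finite volume. It therefore lies in some open ball $\|x-z\|<R$.

By (i) and compactness, $\phi_n\le\phi_n(z)-1$ on the boundary sphere for large $n$. So these $\phi_n$ all obey the same bound (E), and by recovery sequences so does $\phi$. Dominated convergence gives $\phi\in\mathcal G$. The same bound keeps the modes of the $\phi_n$ in a bounded set, so (i) gives $\limsup M(\phi_n)\le M(\phi)$. A recovery sequence at a mode of $\phi$ gives $\liminf M(\phi_n)\ge M(\phi)$. ∎

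**Lemma 2.** *Let $Q$ satisfy (A1) and (C1). There is $\delta>0$ such that $\ell(f,Q')\le-\delta T$ whenever $D_1(Q',Q)\le\delta$ and $f$ is a mixture in $\mathcal F^*_\eta$ whose admissible heights have maximum $T\ge1/\delta$. In particular, $L(Q')\le1/\delta$ for these $Q'$.*

**Proof.** Otherwise there are $Q_n\to Q$ in $D_1$ and mixtures $f_n$, with components $\phi_{nj}$ and largest heights $T_n\ge n$, such that $\ell(f_n,Q_n)>-T_n/n$. By admissibility, we may pass to a subsequence along which each index $j$ is either always *tall*, $M(\phi_{nj})\ge\eta T_n$, or always *flat*, $M(\phi_{nj})\le-\eta T_n$.

Apply Lemma 1 to each sequence $u_{nj}=\phi_{nj}/T_n\le1$, and call the limits $u_j$. Since $\log f_n\le\max_j\phi_{nj}$, (F) gives

$$\int\max_ju_j\,dQ\ge0.$$

For flat $j$ we have $u_j\le-\eta$. For tall $j$, let $z_n$ be a mode of $\phi_{nj}$. Concavity gives

$$\phi_{nj}\big((1-1/T_n)z_n+x/T_n\big)\ge\eta(T_n-1)+u_{nj}(x).$$

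Exponentiating and integrating over $x$ yields

$$\int e^{u_{nj}}dx\le T_n^d\,e^{-\eta(T_n-1)}\to0.$$

By Fatou's lemma, $\int e^{u_j}dx=0$, so $\operatorname{dom}u_j$ lies in a hyperplane. Let $W$ be the union of these hyperplanes over the tall indices.

If all indices are tall, then $\max_ju_j=-\infty$ off $W$. Since $Q(W)<1$, its integral is $-\infty$. Otherwise $W$ is a union of at most $K-1$ hyperplanes, and by (C1) the integral is at most $Q(W)-\eta\{1-Q(W)\}<0$. Both cases are contradictions. The last claim follows from $\ell(f,Q')\le T$. ∎

**Lemma 3.** *If $Q$ satisfies (A1) and $D_1(Q_n,Q)\to0$, then $\liminf L(Q_n)\ge L(Q)$.*

**Proof.** For $\phi\in\mathcal G$ and $k>0$, put $\phi^{[k]}(x)=\sup_y\{\phi(y)-k\|x-y\|\}$. This is a concave $k$-Lipschitz majorant of $\phi$ with the same height. A bound $\phi\le a-b\|x\|$ gives $\phi^{[k]}\le a-\min(b,k)\|x\|$.

As a function of $k$, $\phi^{[k]}(x)$ is convex and hence continuous. It increases to $M(\phi)$ as $k\downarrow0$. By upper semicontinuity, it decreases to $\phi(x)$ as $k\uparrow\infty$. By dominated and monotone convergence, $\log\int\exp(\phi^{[k]})dx$ is continuous in $k$, with limits $\infty$ and $0$. So for every $\epsilon>0$ there is $k$ with $\phi^{[k]}-\epsilon\in\mathcal G$.

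Now let $f=\sum_j\lambda_je^{\phi_j}\in\mathcal F^*_\eta$ have heights $m_j$, and let $0<\epsilon<1$. If all $m_j\le0$, put $\epsilon_j=\epsilon$. Otherwise admissibility forces every $m_j\ne0$, and we put $\epsilon_j=\epsilon|m_j|$. The list $(m_j-\epsilon_j)$ is admissible. In the first case its entries are negative. In the second, $|m_j-\epsilon_j|\ge(1-\epsilon)|m_j|$, and the largest entry is $(1-\epsilon)\max_im_i$.

Choose $k_j$ with $\phi_j^{[k_j]}-\epsilon_j\in\mathcal G$. Then $g=\sum_j\lambda_j\exp(\phi_j^{[k_j]}-\epsilon_j)$ lies in $\mathcal F^*_\eta$, and $\log g$ is Lipschitz. Hence

$$L(Q_n)\ge\ell(g,Q_n)\longrightarrow\ell(g,Q)\ge\ell(f,Q)-\max_j\epsilon_j.$$

Let $\epsilon\to0$ and take the supremum over $f$. ∎

## Appendix B: Proof of Theorem 1

Let $Q$ satisfy (A1) and (C1). By Section 2 and Lemma 2, $L$ is real in a $D_1$-neighborhood of $Q$.

Take any $Q_n\to Q$ in $D_1$ and any $f_n=\sum_j\lambda_{nj}e^{\phi_{nj}}\in\mathcal F^*_\eta$ with $L(Q_n)-\ell(f_n,Q_n)\to0$. Theorem 1 needs only $Q_n=Q$. The general case is used in Appendix C.

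*Step 1: passing to the limit.* By Lemma 3, $\ell(f_n,Q_n)$ is eventually bounded below. By Lemma 2, the heights are then bounded above. Pass to a subsequence along which, for every $j$, we have $\lambda_{nj}\to\lambda_j$ and $M(\phi_{nj})\to m_j\in[-\infty,\infty)$, and $\phi_{nj}$ has a limit $\phi_j\le m_j$ as in Lemma 1. Put

$$J=\{j:\lambda_j>0,\ m_j>-\infty\},\qquad s=\sum_{j\in J}\lambda_j\le1,\qquad f=\sum_{j\in J}\lambda_je^{\phi_j}.$$

The terms of $f_n$ with $j\notin J$ tend to zero uniformly. Hence

$$\limsup f_n(x_n)\le f(x)\quad\text{whenever }x_n\to x.\tag{B.1}$$

Lemma 3 and (F) now give

$$L(Q)\le\liminf L(Q_n)\le\limsup L(Q_n)\le\ell(f,Q).\tag{B.2}$$

In particular, $J$ is not empty.

*Step 2: returning to the class.* The list $(m_j)_{j\in J}$ is admissible. Call $j\in J$ *thin* if $\operatorname{dom}\phi_j$ lies in a hyperplane $H_j$. For thin $j$ put $\psi_j=\sigma_{H_j,m_j,\epsilon}$, and for the other $j\in J$ put $\psi_j=\phi_j$.

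By (2.1) and Lemma 1(ii), each $\psi_j$ lies in $\mathcal G$, has height $m_j$, and satisfies $\psi_j\ge\phi_j-\epsilon\|x\|$. Thus $g=s^{-1}\sum_{j\in J}\lambda_je^{\psi_j}$ lies in $\mathcal F^*_\eta$, and

$$L(Q)\ge\ell(g,Q)\ge\ell(f,Q)-\log s-\epsilon\int\|x\|dQ.$$

Let $\epsilon\to0$ and compare with (B.2). Along the subsequence, we obtain

$$s=1,\qquad\lim L(Q_n)=L(Q)=\ell(f,Q).\tag{B.3}$$

*Step 3: attainment under (C2).* If no index is thin, then $f=g\in\mathcal M(Q)$. This is always so for $K=1$, since a thin index and $Q(H_1)<1$ would give $\ell(f,Q)=-\infty$.

Otherwise $K\ge2$. For each thin $j$, (C2) lets us choose a closed box of volume $e^{-m_j}$ containing the support of $Q$ restricted to $H_j$: take it wide along $H_j$ and narrow across it. Redefine $\psi_j$ as $m_j$ on this box and $-\infty$ elsewhere. The resulting $g$ lies in $\mathcal F^*_\eta$, and $g\ge f$ holds $Q$-almost everywhere. By (B.3), $g\in\mathcal M(Q)$. ∎

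## Appendix C: Proof of Theorem 2

It suffices to show that every subsequence has a further subsequence along which the conclusions hold. Apply Appendix B with $Q=Q_0$. Then (B.3) gives $L(Q_n)\to L(Q_0)$.

Now assume (C2) and uniqueness almost everywhere. Suppose some index $j$ were thin. We could slide its box in Step 3 perpendicularly to $H_j$, keeping the required support inside. This would give two maximizers that differ on a set of positive volume. So no index is thin, $f\in\mathcal M(Q_0)$, and $f=f_0$ almost everywhere. Statement (3.2) follows from (B.1).

Suppose that $f$ is continuous at $y$. Each term $\lambda_je^{\phi_j}$, $j\in J$, is upper semicontinuous. It is also lower semicontinuous at $y$, being $f$ minus the other terms. Lemma 1(i) therefore gives $f_n(x_n)\to f(y)$ whenever $x_n\to y$. If $f_0$ is continuous at $y$ as well, then $f(y)=f_0(y)$, which proves (3.1).

Finally, $f$ is continuous almost everywhere, so $f_n\to f=f_0$ almost everywhere. All these functions are probability densities, and Scheffé's lemma gives (3.3). ∎

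**Proof of the Corollary.** The distribution $Q_0$ with density $f_0$ satisfies (C1) and (C2), and it satisfies (A1) by (E). By Gibbs' inequality, $f_0$ is a maximizer and every maximizer equals it almost everywhere.

Almost surely, no hyperplane contains more than $d$ observations. So the empirical distribution $Q_n$ satisfies (A1), (C1) and (C2) for the stated $n$, and Theorem 1 gives existence. Also almost surely, $Q_n\to Q_0$ weakly (Dudley, 2002, Theorem 11.4.1) and $\int\|x\|dQ_n\to\int\|x\|dQ_0$. Hence $D_1(Q_n,Q_0)\to0$, and Theorem 2 applies. ∎

## References

Barber, Rina Foygel, & Samworth, Richard J. 2021. Local continuity of log-concave projection, with applications to estimation under model misspecification. *Bernoulli*, **27**(4), 2437–2472.

Bickel, Peter J., & Freedman, David A. 1981. Some asymptotic theory for the bootstrap. *The Annals of Statistics*, **9**(6), 1196–1217.

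Chang, George T., & Walther, Guenther. 2007. Clustering with mixtures of log-concave distributions. *Computational Statistics & Data Analysis*, **51**(12), 6242–6251.

Coretto, Pietro, & Hennig, Christian. 2023. Consistency for constrained maximum likelihood estimation and clustering based on mixtures of elliptically-symmetric distributions under general data generating processes. *arXiv:2311.06108*.

Cule, Madeleine, & Samworth, Richard. 2010. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electronic Journal of Statistics*, **4**, 254–270.

Cule, Madeleine, Samworth, Richard, & Stewart, Michael. 2010. Maximum likelihood estimation of a multi-dimensional log-concave density. *Journal of the Royal Statistical Society: Series B*, **72**(5), 545–607.

Dudley, Richard M. 2002. *Real Analysis and Probability*. Cambridge University Press.

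Dümbgen, Lutz, Samworth, Richard, & Schuhmacher, Dominic. 2011. Approximation by log-concave distributions, with applications to regression. *The Annals of Statistics*, **39**(2), 702–730.

Hathaway, Richard J. 1985. A constrained formulation of maximum-likelihood estimation for normal mixture distributions. *The Annals of Statistics*, **13**(2), 795–800.

Hu, Hao, Wu, Yichao, & Yao, Weixin. 2016. Maximum likelihood estimation of the mixture of log-concave densities. *Computational Statistics & Data Analysis*, **101**, 137–147. doi:10.1016/j.csda.2016.03.002.

Rockafellar, R. Tyrrell, & Wets, Roger J-B. 1998. *Variational Analysis*. Springer.

Royset, Johannes O., & Wets, Roger J-B. 2020. Variational analysis of constrained M-estimators. *The Annals of Statistics*, **48**(5), 2759–2790.
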